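\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,tabularx,array}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sig}{\widehat\sigma}
\newcommand{\lam}{\widehat\lambda}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}

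\title{Spatial-Shift Calibration of Fitted Association Axes:\\A Sharp Dimension Threshold under the Separable Gaussian Null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Association between two spatial data sets is often tested by translating one of them around a torus and repeating the analysis. We determine when this test is asymptotically valid for the leading fitted axis of spatial kernel restricted canonical correlation analysis (skrCCA) with empirically whitened features. The blocks are independent separable Gaussian fields with nonnegative short-range correlation that is nontrivial at the sampled sites. They are observed on a periodic or stratified random design in a cube of side $L$ in dimension $d\ge2$, with $p\asymp q=o(L^d)$ features. The rejection probability tends to the nominal level if and only if $p=o(L^{3/2})$. At the threshold it has an explicit, strictly larger limit. Above the threshold it tends to one for periodic designs, and for all the designs considered when $d\ge3$. The proof rests on a Tracy--Widom law for the fitted associations under the separable Gaussian null. This law allows arbitrary fixed positions, kernels, and row covariances whose effective ranks are of larger order than $p$. Under the same conditions, with $p\asymp q\to\infty$, a ratio of singular values gives an asymptotically exact test that needs neither stationarity nor estimated covariances.
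\end{abstract}

\section{Introduction}
Spatial transcriptomics records many features for cells of several types, with each type at its own positions. A basic question is whether some combination of features in one type varies together with some combination in nearby cells of another. Spatial kernel restricted canonical correlation analysis (skrCCA) answers with the leading singular pair of a kernel-weighted cross-covariance matrix~\citep{MQZ2026}. Since the directions are optimized and the features are autocorrelated, the fitted association can be large for independent types. It has to be compared with a null distribution.

The classical source of such a distribution is the toroidal shift~\citep{LS1982}. One type is translated, the sites that leave the window re-enter on the opposite side, and the statistic is recomputed. Simulations show that this test is liberal for smooth fields~\citep{FP2002}. \citet{Mrkvicka2021} attribute the excess to the break in autocorrelation along the wrapping seam and propose a variance correction. For time series, \citet{CG2014} justify circular shifts of a kernel statistic asymptotically, and \citet{Harris2020} and \citet{YuanShou2024} obtain conservative finite-sample tests by avoiding the wrap. These results do not give the size of the toroidal test when directions are fitted in a growing feature space.

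\citet{MQZ2026} derive the null variance of skrCCA for prespecified directions, together with a matrix-norm bound under a separable Gaussian model. They note that their results supply no null law for fitted directions or for scales estimated from the same data. Their discussion closes by leaving open the validity of spatial-shift calibration for fitted axes.

We settle this question for toroidal shifts in their separable Gaussian model, with two blocks that are centered and whitened empirically. Let the window be a cube of side $L$ in dimension $d\ge2$, with about $n=L^d$ sites, and let the blocks have $p\asymp q=o(n)$ features. Under the design and short-range correlation conditions of Assumption~\ref{ass:design}, Theorem~\ref{thm:main} shows that
\[
\text{the shift test is asymptotically exact}\quad\Longleftrightarrow\quad p=o(L^{3/2}),
\]
and gives the limiting size in every regime. The threshold is $n^{3/4}$ in a section and $n^{1/2}$ in a volume. Beyond it, the test can reject a true null with probability tending to one, even for stationary fields of finite range with far fewer features than sites.

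The threshold arises from a comparison of two scales. The seam increases the effective sample size by a relative amount of order $1/L$, while the fitted association has relative fluctuations of order $p^{-2/3}$. The difficulty is that empirical whitening adds a relative bias of order $p/n$. At the planar threshold this bias is of order $p^{-1/3}$ and dominates both scales. We therefore locate the null distribution to precision $o(p^{-2/3})$ and prove that the bias cancels between shifts.

This step requires a Tracy--Widom law for canonical correlations with dependent observations in both blocks. The laws of \citet{Johnstone2008}, \citet{HPY2018}, \citet{Yang2022}, and \citet{Li2026} assume independent observations in at least one block. \citet{BG2023} allow some dependence in first-order results for spiked models. Theorem~\ref{thm:tw} covers arbitrary row covariances in both Gaussian blocks, provided that $p$ is small relative to their effective ranks and to the stable rank of the weighted kernel. To our knowledge it is new even for ordinary canonical correlation analysis of paired, autocorrelated data.

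Section~\ref{sec:model} defines the statistic and its deterministic center. Section~\ref{sec:null} derives its null law, first for one kernel and then jointly for several. Section~\ref{sec:shift} proves the threshold, and Section~\ref{sec:gap} gives a test that remains valid beyond it. Sections~\ref{sec:diagnostics} and~\ref{sec:discussion} collect diagnostics and limitations.

\section{Whitened association matrices}
\label{sec:model}
Whitening removes the feature covariances from the null distribution but leaves the spatial covariances in it. This section isolates the quantities that remain. Throughout, $C$ denotes a positive constant that may change between occurrences, $\|\cdot\|_*$ is the nuclear norm, and $\Rightarrow$ is convergence in law. A result for deterministic sequences is sometimes applied conditionally to random sequences that satisfy its hypotheses in probability. This is justified by passing to almost surely convergent subsequences.

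\subsection{Data blocks and the separable null}
Let the blocks $X\in\R^{n_x\times p}$ and $Y\in\R^{n_y\times q}$ satisfy
\begin{equation}
X=R_x^{1/2}Z_x\Sigma_x^{1/2},\qquad Y=R_y^{1/2}Z_y\Sigma_y^{1/2},
\label{eq:null}
\end{equation}
where $Z_x,Z_y$ are independent standard Gaussian matrices, $\Sigma_x,\Sigma_y\succ0$, and $R_x,R_y\succeq0$. Absorbing scalars into the feature covariances, we take $\tr R_x=n_x$ and $\tr R_y=n_y$. Empirical centering preserves the model, with $R_x$ replaced by a multiple of $H_xR_xH_x$ for the centering projection $H_x$, and likewise for $R_y$.

For a deterministic kernel matrix $K\in\R^{n_x\times n_y}$ of mass $\kappa=\1^\top K\1\ne0$, the fitted associations $\sig_1(K)\ge\sig_2(K)\ge\cdots$ are the singular values of
\begin{equation}
(X^\top X/n_x)^{-1/2}\,\frac{X^\top KY}{\kappa}\,(Y^\top Y/n_y)^{-1/2}.
\label{eq:stat}
\end{equation}
Thus $\sig_1(K)$ is the optimal value of two-block skrCCA on whitened features~\citep[Section~2.5]{MQZ2026}. Put
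\[
M=R_x^{1/2}KR_y^{1/2},\qquad N_K=\frac{\kappa^2}{\|M\|_\F^2},\qquad
r_K=\min\Bigl\{\frac{n_x}{\|R_x\|_\op},\frac{n_y}{\|R_y\|_\op},\frac{\|M\|_\F^2}{\|M\|_\op^2}\Bigr\}.
\]
The number $N_K$ is the effective sample size of \citet{MQZ2026}, which extends that of \citet{Clifford1989}.

\begin{assumption}[Growing feature dimension]
\label{ass:growth}
$p\to\infty$, $q/p\to c\in(0,\infty)$, and $\gamma:=p/r_K\to0$.
\end{assumption}

Write $\tau(A)=p^{-1}\tr A$ for a square matrix of any size, and set
\[
G_x=\frac{Z_x}{\sqrt p},\quad G_y=\frac{Z_y}{\sqrt p},\quad
T_x=\frac{pR_x}{n_x},\quad T_y=\frac{pR_y}{n_y},\quad Q=\frac{\sqrt p\,M}{\|M\|_\F}.
\]
Each of $T_x$, $T_y$, and $Q^\top Q$ has trace $p$ and operator norm at most $\gamma$. Define
\[
S_x=G_x^\top T_xG_x,\qquad S_y=G_y^\top T_yG_y,\qquad P=QG_yS_y^{-1}G_y^\top Q^\top.
\]
The singular values of \eqref{eq:stat} are invariant under invertible linear maps of either feature space. Hence
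\begin{equation}
\lam_k:=N_K\sig_k(K)^2/p\quad\text{is the $k$th largest eigenvalue of}\quad S_x^{-1/2}G_x^\top PG_xS_x^{-1/2}.
\label{eq:reduced}
\end{equation}

\subsection{A deterministic center}
The center of the null law is determined by a degenerate critical point of
\begin{equation}
\Phi(g,t,\lambda)=\frac1p\log\det\begin{pmatrix}I+g\lambda T_x&gQ\\ tQ^\top&I+tT_y\end{pmatrix}-\log g-\frac qp\log t.
\label{eq:Phi}
\end{equation}
The power series of the log determinant involves traces of products of the letters $T_x,T_y,Q,Q^\top$. We call these products \emph{words}. A word $w$ contains $Q$ and $Q^\top$ equally often, and its \emph{weight} $|w|$ is the number of its letters other than $Q^\top$. Put
\[
g_\infty=(1+\sqrt c)^{-1},\qquad t_\infty=\sqrt c\,(1+\sqrt c),\qquad\lambda_\infty=(1+\sqrt c)^2.
\]

\begin{lemma}[Existence and stability of the center]
\label{lem:center}
Under Assumption~\ref{ass:growth}, the equations
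\begin{equation}
\Phi_g=\Phi_t=0,\qquad\Phi_{gg}\Phi_{tt}-\Phi_{gt}^2=0
\label{eq:edge}
\end{equation}
eventually have a unique real solution $(g_K,t_K,\lambda_K)$ in a fixed small neighborhood of $(g_\infty,t_\infty,\lambda_\infty)$, and $\lambda_K=(1+\sqrt{q/p})^2+O(\gamma)$. If $K'$ also satisfies the assumption, then
\begin{equation}
|\lambda_K-\lambda_{K'}|\le\sum_{|w|\ge2}C^{|w|}\,|\tau(w_K)-\tau(w_{K'})|,
\label{eq:lip}
\end{equation}
where $w_K$ is the word $w$ evaluated for the kernel $K$.
\end{lemma}
\begin{proof}
There are at most $2\cdot4^\ell$ words of weight $\ell$. Each is a product of $2\ell$ factors taken from $T_x^{1/2},T_y^{1/2},Q,Q^\top$. These factors have Frobenius norm $\sqrt p$ and operator norm at most $\sqrt\gamma$, so $|\tau(w)|\le\gamma^{\ell-1}$. Consequently
\[
\Phi=g\lambda+t-gt-\log g-(q/p)\log t+\Psi,
\]
where $\Psi$ collects the words of weight at least two. On any fixed complex polydisc, $\Psi$ is eventually analytic and $O(\gamma)$, and $|\Psi_K-\Psi_{K'}|$ is bounded by the right side of \eqref{eq:lip}. Cauchy's estimates give the same bounds for derivatives.

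When $\Psi=0$ and $q/p=c$, the system \eqref{eq:edge} reads
\[
\lambda-t-1/g=0,\qquad1-g-c/t=0,\qquad c/(gt)^2-1=0.
\]
It is solved by $(g_\infty,t_\infty,\lambda_\infty)$, where its Jacobian determinant is $2/t+2c/(gt^2)>0$. The implicit function theorem gives all the assertions.
\end{proof}

For $K=R_x=R_y=I_n$ and $p=q$, solving \eqref{eq:edge} gives $\lambda_K=4(1-p/n)$. This recovers the classical edge for squared canonical correlations~\citep{Johnstone2008} and shows that the $O(\gamma)$ term is present in general.

\section{Null law of the fitted association}
\label{sec:null}
The numerator and the whitening matrices in \eqref{eq:stat} are computed from the same observations. With general row covariances, a rotation of the rows no longer splits them into independent parts. We obtain such a splitting by diagonalizing $P-\lambda_KT_x$, a matrix that depends on the level at which the spectrum is examined.

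Let $\chi_1>\chi_2>\cdots$ denote the joint limit of the rescaled largest eigenvalues of the Gaussian orthogonal ensemble. Thus $\chi_1$ has the Tracy--Widom distribution function $F_1$. The relevant scale is
\[
a_{pq}=(\sqrt p+\sqrt q)^{2/3}(pq)^{1/6}\asymp p^{2/3}.
\]

\subsection{Gaussian quadratic forms of small norm}
Call a sequence of square matrices $T$ \emph{diffuse} if $\|T\|_\op\to0$ and $\|T\|_*=O(p)$. The next lemma is a form of the Marchenko--Pastur equation. We include the standard proof because the number of rows is unrestricted and $T$ may be indefinite.

\begin{lemma}[Concentration and resolvent traces]
\label{lem:diffuse}
Let $G$ have $m\asymp p$ columns and independent $N(0,1/p)$ entries, and let $T$ be diffuse.

(i) $\|G^\top TG-\tau(T)I\|_\op\to0$ in probability, whether or not $p\to\infty$.

(ii) Let $p\to\infty$, let $T$ and $D$ be real, symmetric, and diffuse, and let $\nu$ be real and bounded with $\liminf\{\nu+\tau(T)\}>0$. Let $t$ be the bounded solution of
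\begin{equation}
\nu t+\tau\{tT(I+tT)^{-1}\}=m/p.
\label{eq:mp}
\end{equation}
Then $\cR=(G^\top TG+\nu I)^{-1}$ satisfies
\[
\tau(\cR)=t+O_P(p^{-1}),\qquad\tau(G^\top DG\cR)=\tau\{tD(I+tT)^{-1}\}+O_P(p^{-1}).
\]
\end{lemma}
\begin{proof}
Since $\|T\|_\F^2\le Cp\|T\|_\op$, the Hanson--Wright inequality~\citep{RV2013} and two $1/4$-nets give
\begin{equation}
\Pr\{\|G^\top TG-\tau(T)I\|_\op>\varepsilon\}\le2\cdot81^m\exp\Bigl\{-\frac{p\min(\varepsilon,\varepsilon^2)}{C\|T\|_\op}\Bigr\}.
\label{eq:hw}
\end{equation}
This proves (i). It also shows that $\|G^\top BG\|_\op$, $\|BG\|_\op$, and $\|B^\top G\|_\op$ have bounded moments for every complex diffuse $B$.

On a fixed complex disc, the left side of \eqref{eq:mp} is $\{\nu+\tau(T)\}t$ plus a function that tends to zero with its derivative. The bounded solution is therefore eventually unique and real. It moves by $O(\varepsilon)$ if the equation is perturbed by $\varepsilon$.

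Replace $\nu$ by $\nu+\mathrm i/p$ in $\cR$, which changes both traces by $O_P(p^{-1})$. Now $\|\cR\|_\op\le p$ always, and by \eqref{eq:hw} we have $\|\cR\|_\op\le C$ outside an event of probability at most $e^{-p}$. Thus $\|\cR\|_\op$ has bounded moments. Put $\hat t=\tau(\cR)$, $\bar t=\E\hat t$, and $\ell(B)=\tau(G^\top BG\cR)$ for diffuse $B$. The gradients of $\hat t$ and $\ell(B)$ in $G$ are
\[
-2p^{-1}TG\cR^2,\qquad p^{-1}\{(B+B^\top)G\cR-TG\cR G^\top(B+B^\top)G\cR\}.
\]
Each has $m$ columns, so its expected squared Frobenius norm is $O(p^{-1})$. By the Gaussian Poincar\'e inequality~\citep{BLM2013}, both variances are $O(p^{-2})$. Gaussian integration by parts gives
\[
\E\ell(B)=\tau(B)\bar t-\E\{\hat t\,\ell(TB)\}-p^{-1}\E\tau(G^\top TBG\cR^2),
\]
and hence $\E\ell\{(I+\bar tT)B\}=\bar t\tau(B)+O(p^{-1})$. Taking $B=(I+\bar tT)^{-1}D$ yields
\[
\E\ell(D)=\tau\{\bar tD(I+\bar tT)^{-1}\}+O(p^{-1}).
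\]
Apply this with $D=T$ in the identity $\ell(T)+(\nu+\mathrm i/p)\hat t=m/p$. Then $\bar t$ solves \eqref{eq:mp} up to $O(p^{-1})$, so $\bar t=t+O(p^{-1})$. The variance bounds complete the proof.
\end{proof}

\subsection{Nearly white Gram matrices}
We use the following Gaussian case of \citet[Lemma~III.1 and Corollary~III.3]{DingYang2022}, stated in our normalization. Let $G$ be $q\times p$ with independent $N(0,1/p)$ entries, where $q\asymp p\to\infty$. Let $A$ and $S$ be deterministic positive-definite matrices of orders $q$ and $p$, with eigenvalues bounded above and away from zero. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S^{-1/2}G^\top AGS^{-1/2}$, and put $\omega(g)=\tau\{A(I-gA)^{-1}\}$. The deterministic spectral law has Cauchy transform $\mathcal G=\{1+g\omega(g)\}/z$, where $g=g(z)$ solves
\begin{equation}
g=\tau[\{zS-\omega(g)I\}^{-1}]
\label{eq:dyson}
\end{equation}
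and is the Cauchy transform of a positive measure with the same support. Suppose that the eigenvalue lists $(x_i)$ of $A$ and of $S^{-1}$ both satisfy
\begin{equation}
\min_i\ \operatorname*{average}_l\ \{\varepsilon+(x_i-x_l)^2\}^{-1}\ge\psi(\varepsilon),\qquad0<\varepsilon\le1,
\label{eq:regular}
\end{equation}
for a fixed positive continuous decreasing $\psi$ with $\psi(0+)=\infty$. Then the density behaves as $\pi^{-1}\varpi\sqrt{\mu_+-x}$ at its upper edge $\mu_+$. Moreover, $(\varpi p)^{2/3}(\mu_k-\mu_+)\Rightarrow\chi_k$ jointly over any fixed set of indices.

Let $\cI=[g_\infty/2,(1+g_\infty)/2]$. For $g\in\cI$, define $\nu(g)$ and $\hat f(g)$ by
\begin{equation}
\tau[\{S+\nu(g)I\}^{-1}]=g,\qquad S+\nu(g)I\succ0,\qquad\hat f(g)=\omega(g)+\nu(g).
\label{eq:fhat}
\end{equation}

\begin{lemma}[Edge of a nearly white Gram matrix]
\label{lem:white}
Suppose that $q/p\to c$, $\|A-I\|_\op\to0$, and $\|S-\lambda_\infty I\|_\op\to0$. Then $\hat f$ converges in $C^2(\cI)$ to $1/g+c/(1-g)-\lambda_\infty$. If also $\min_\cI\hat f=o(p^{-2/3})$, then $a_{pq}(\mu_k-1)\Rightarrow\chi_k$ jointly over any fixed set of indices.
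\end{lemma}
\begin{proof}
The function $\omega$ converges with its derivatives to $c/(1-g)$. Likewise, $\nu\mapsto\tau\{(S+\nu I)^{-1}\}$ converges with its derivatives to $(\lambda_\infty+\nu)^{-1}$. This gives the first claim.

Let $\delta_p\to0$ bound the spreads of the two eigenvalue lists. The left side of \eqref{eq:regular} is at least $\max[(\varepsilon+\delta_p^2)^{-1},\{(p+q)\varepsilon\}^{-1}]$. The infimum of this bound along the sequence is decreasing, diverges at zero, and has a logarithm that is $1$-Lipschitz in $\log\varepsilon$. It serves as $\psi$.

With $y=gz$, equation \eqref{eq:dyson} becomes $1=\tau[\{yS-g\omega(g)I\}^{-1}]$. Fix a disc $|g|<\bar g<1$ that contains $\cI$. The implicit function theorem gives an analytic solution $y(g)$ on this disc, real for real $g$, that converges uniformly to $\{1+cg/(1-g)\}/\lambda_\infty$. For $z(g)=y(g)/g$, it follows that
\[
g^2z'(g)\to\{cg^2/(1-g)^2-1\}/\lambda_\infty
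\]
locally uniformly. Thus $z'<0$ on $(0,g_p)$, where $g_p\to g_\infty$ is a simple zero of $z'$ and minimizes $z$ on $\cI$.

For large $z$, the Cauchy transform $g(z)$ is the inverse of $z(g)$, by local uniqueness of $y$. It therefore continues analytically with real values along $(z(g_p),\infty)$ and has a square-root branch point at $z(g_p)$. Stieltjes inversion gives $\mu_+=\min_\cI z$ and
\[
\varpi=\Bigl|\frac{d\mathcal G}{dg}(g_p)\Bigr|\sqrt{\frac2{z''(g_p)}}\ \longrightarrow\ \lambda_\infty\Bigl(\frac{\sqrt c}{\lambda_\infty}\Bigr)^{1/2}.
\]
Hence $(\varpi p)^{2/3}/a_{pq}\to1$. Finally, subtract the first equation of \eqref{eq:fhat} from \eqref{eq:dyson}. In terms of the eigenvalues $s_j$ of $S$,
\[
\sum_j\frac{\{z(g)-1\}s_j-\hat f(g)}{\{z(g)s_j-\omega(g)\}\{s_j+\nu(g)\}}=0,\qquad g\in\cI.
\]
The denominators are positive, so $z(g)-1$ equals $\hat f(g)$ divided by a weighted mean of the $s_j$. Therefore $|\mu_+-1|\le C|\min_\cI\hat f|=o(p^{-2/3})$.
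\end{proof}

\subsection{Tracy--Widom law with dependence in both blocks}
\begin{theorem}[Null law for fitted directions]
\label{thm:tw}
Under \eqref{eq:null} and Assumption~\ref{ass:growth}, jointly over any fixed set of indices $k$,
\begin{equation}
\widehat\chi_k(K):=a_{pq}\log\frac{N_K\sig_k(K)^2}{p\lambda_K}\ \Rightarrow\ \chi_k.
\label{eq:tw}
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: splitting the Gaussian matrix.} Write $\lambda=\lambda_K$ and $W=P-\lambda T_x$, a function of $G_y$ alone. By Lemma~\ref{lem:diffuse}(i), each of $S_x$, $S_y$, and $G_y^\top Q^\top QG_y$ is $I+o_P(1)$ in operator norm. So $P$ has $q$ nonzero eigenvalues, which are uniformly $1+o_P(1)$. By Weyl's inequality, the $q$ largest eigenvalues of $W$ are $1+o_P(1)$ and the others lie in $[-\lambda\gamma,0]$.

With probability tending to one, we can thus write $W=A\oplus(-T_-)$ in an eigenbasis, with $A$ of order $q$ and $T_-\succeq0$. Here $\|A-I\|_\op=o_P(1)$, $\|T_-\|_\op\le\lambda\gamma$, and
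\[
\tau(T_-)=\lambda+\tau(A)-\tau(P)=\lambda+O(\gamma).
\]
In particular, $T_-$ is diffuse. Let $G_+$ and $G_-$ be the corresponding blocks of rows of $G_x$ in this basis. Given $G_y$, they are independent with independent $N(0,1/p)$ entries, and
\[
G_x^\top WG_x=G_+^\top AG_+-S,\qquad S:=G_-^\top T_-G_-=\lambda_\infty I+o_P(1).
\]
Let $\mu_k$ be the eigenvalues of $S^{-1/2}G_+^\top AG_+S^{-1/2}$. Multiplying $G_x^\top WG_x$ on both sides by $S^{-1/2}$ gives a matrix with eigenvalues $\mu_k-1$. By \eqref{eq:reduced}, using $S_x^{-1/2}$ instead gives eigenvalues $\lam_k-\lambda$. Ostrowski's theorem~\citep[Theorem~4.5.9]{HJ2013} therefore yields
\begin{equation}
\lam_k-\lambda=\{\lambda_\infty+o_P(1)\}(\mu_k-1).
\label{eq:ostrowski}
\end{equation}
We apply Lemma~\ref{lem:white} conditionally on $(G_y,G_-)$. It remains to show that $\min_\cI\hat f=O_P(p^{-1})$.

\emph{Step 2: averaging over $G_-$.} Fix a deterministic sequence $g\in\cI$ and put
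\[
\nu^\circ=1/g-\tau\{T_-(I+gT_-)^{-1}\}.
\]
Then $\nu^\circ+\tau(T_-)\ge1/g$, and $t=g$ solves \eqref{eq:mp} for $(T,\nu,m)=(T_-,\nu^\circ,p)$. Lemma~\ref{lem:diffuse}(ii), applied given $G_y$, shows that $\tau\{(S+\nu^\circ I)^{-1}\}=g+O_P(p^{-1})$. The derivative of the left side in $\nu$ is bounded away from zero nearby, so $\nu(g)=\nu^\circ+O_P(p^{-1})$. Thus
\begin{equation}
\hat f(g)=1/g+\tau\{W(I-gW)^{-1}\}+O_P(p^{-1}).
\label{eq:step2}
\end{equation}

\emph{Step 3: averaging over $G_y$.} Define the diffuse matrices
\[
T_g=T_y-gQ^\top(I+g\lambda T_x)^{-1}Q,\qquad D_g=-\partial_gT_g=Q^\top(I+g\lambda T_x)^{-2}Q.
\]
We have $\tau(T_g)=1-g+o(1)$, which is bounded away from zero on $\cI$. Sylvester's determinant identity gives
\[
\det(I-gW)=\det(I+g\lambda T_x)\,\det(G_y^\top T_gG_y)/\det S_y.
\]
Its logarithmic derivative in $g$ is
\[
\tau\{W(I-gW)^{-1}\}=-\tau\{\lambda T_x(I+g\lambda T_x)^{-1}\}+\tau\{G_y^\top D_gG_y(G_y^\top T_gG_y)^{-1}\}.
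\]
Let $t(g)$ solve \eqref{eq:mp} for $(T,\nu,m)=(T_g,0,q)$. By \eqref{eq:step2} and Lemma~\ref{lem:diffuse}(ii), $\hat f(g)=f(g)+O_P(p^{-1})$, where
\[
f(g)=1/g-\tau\{\lambda T_x(I+g\lambda T_x)^{-1}\}+\tau[t(g)D_g\{I+t(g)T_g\}^{-1}].
\]

\emph{Step 4: locating the minimum.} By a Schur complement, the determinant in \eqref{eq:Phi} equals $\det(I+g\lambda T_x)\det(I+tT_g)$. Hence $t(g)$ solves $\Phi_t=0$, and $f(g)=-\Phi_g(g,t(g),\lambda)$. Since $\Phi_{tt}=c/t^2+o(1)$, implicit differentiation shows that $f''$ is bounded on $\cI$ and that
\[
f'=-(\Phi_{gg}\Phi_{tt}-\Phi_{gt}^2)/\Phi_{tt}.
\]
Equation \eqref{eq:edge} therefore says that $f(g_K)=f'(g_K)=0$. By Step 3, $\hat f$ is $O_P(p^{-1})$ at both $g_K$ and $g_K+p^{-1/2}$. By Lemma~\ref{lem:white}, $C^{-1}\le\hat f''\le C$ on $\cI$ with probability tending to one. Taylor's formula gives $\hat f'(g_K)=O_P(p^{-1/2})$, and then
\[
\hat f(g_K)-C\hat f'(g_K)^2\le\min_\cI\hat f\le\hat f(g_K).
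\]
So $\min_\cI\hat f=O_P(p^{-1})$. Lemma~\ref{lem:white} and \eqref{eq:ostrowski} now give \eqref{eq:tw}.
\end{proof}

The proof shows that \eqref{eq:tw} also holds conditionally on $(G_y,G_-)$, in probability. Edge laws for indefinite forms $G^\top WG$ are due to \citet{FJ2022}. Their theorem assumes that the order of $W$ is comparable to $p$, which Assumption~\ref{ass:growth} excludes.

\subsection{Joint law for several kernels}
A shift test evaluates several kernels on the same two data matrices. Its size depends on the joint law of the resulting statistics, which share their whitening matrices.

\begin{theorem}[Asymptotic independence across kernels]
\label{thm:joint}
Assume \eqref{eq:null}. Fix $J$, and let $K_0,\ldots,K_J$ satisfy Assumption~\ref{ass:growth} with $p=o(r^{6/7})$, where $r=\min_jr_{K_j}$. If $\tr(M_j^\top M_l)=o(\|M_j\|_\F\|M_l\|_\F)$ for $j\ne l$, then $\widehat\chi_1(K_0),\ldots,\widehat\chi_1(K_J)$ converge jointly to independent copies of $\chi_1$.
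\end{theorem}
\begin{proof}
Put $\gamma=p/r$, and write $\Pi_V$ for the orthogonal projection onto a subspace $V$. Let $V_j$ be the column space of $Q_jG_y$. Let $V$ be the sum of all the $V_j$ and of the positive eigenspaces of all the matrices $W_j$ from the preceding proof. Then $V$ is determined by $G_y$, and $\dim V\le2(J+1)q$. The $\sigma$-field $\mathcal F=\sigma(G_y,\Pi_{V^\perp}G_x)$ is contained in $\sigma(G_y,G_-)$ for each of the kernels. So each $\widehat\chi_1(K_j)$ has conditional limit law $F_1$ given $\mathcal F$.

Let $U_j=(\Pi_V-\Pi_{V_j})G_x$. Form $G_x^{(j)}$ by replacing $U_j$ with a conditionally independent copy, using independent copies for different $j$. We claim that this changes $\widehat\chi_1(K_j)$ by $o_P(1)$. The numerator $G_x^\top P_jG_x$ is unchanged. With probability tending to one, both $G_x$ and $G_x^{(j)}$ belong to
\[
\Omega=\{G:\ \|G^\top P_jG\|_\op\le C,\ \ G^\top T_xG\succeq I/2,\ \ \|\Pi_VT_xG\|_\op\le C\gamma\}.
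\]
The last inequality holds because $\Pi_VT_x$ has rank $O(p)$ and norm at most $\gamma$. If $G,G'\in\Omega$ differ only in the component $U_j$, then
\[
G'^\top T_xG'-G^\top T_xG=G'^\top T_x\Pi_V(G'-G)+(G'-G)^\top\Pi_VT_xG
\]
has norm at most $2C\gamma\|G'-G\|_\F$. Hence $\lam_1=\max_u(u^\top G^\top P_jGu)/(u^\top G^\top T_xGu)$ is $C\gamma$-Lipschitz in $U_j$ on each section of $\Omega$. Extend it from the section with the same Lipschitz constant and apply the Poincar\'e inequality. The resampling changes $\lam_1$ by $O_P(\gamma p^{-1/2})$. The claim follows, because $p^{2/3}\gamma p^{-1/2}=p^{7/6}/r\to0$.

Given $\mathcal F$, the $j$th resampled statistic depends only on $\Pi_{V_j}G_x$ and on its own independent copy of $U_j$. Apply Lemma~\ref{lem:diffuse}(i) to each $Q_j^\top Q_l$. It shows that the Gram matrix of the columns of $(Q_0G_y,\ldots,Q_JG_y)$ is $I+o_P(1)$ in operator norm. Thus the largest conditional canonical correlation between $\Pi_{V_j}G_x$ and $(\Pi_{V_l}G_x)_{l\ne j}$ is $o_P(1)$. For jointly Gaussian vectors, this number bounds the correlation between arbitrary square-integrable functions of them~\citep{KR1960}. Applying the bound to indicators, one index at a time, factorizes the conditional joint distribution function up to $o_P(1)$.
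\end{proof}

\section{Spatial-shift calibration}
\label{sec:shift}
By Theorem~\ref{thm:tw}, the null location of $\sig_1(K)^2$ is $p\lambda_K/N_K$. The validity of a shift test therefore depends on how far a shift moves this location relative to $a_{pq}^{-1}$.

\subsection{Designs and the shift test}
Let the window be $[0,L)^d$, where $d\ge2$ is fixed and the integer $L$ tends to infinity. Put $n=L^d$. We write $s,s'$ for sites of the first type and $t,t'$ for sites of the second.

\begin{assumption}[Homogeneous design with short-range correlation]
\label{ass:design}
(a) Each cube $i+[0,1)^d$, $i\in\Z^d$, contains a bounded number of sites of each type. The configurations, relative to their cubes, are independent across cubes and types and identically distributed within each type.

(b) The kernel profile $\varphi$ and the correlation functions $\rho_x,\rho_y$ are fixed, measurable, nonnegative, and bounded by $C(1+|z|)^{-d-2}$.

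(c) Given the sites, the blocks follow \eqref{eq:null} with row covariances $R_x^\circ=(\rho_x(s-s'))$ and $R_y^\circ=(\rho_y(t-t'))$, up to constant column means. They are then centered empirically.

(d) For $z\in\Z^d$, define on the infinite design
\[
\beta(z)=\E\sum_{t\in[0,1)^d}\ \sum_{t'\in z+[0,1)^d}\ \sum_{s,s'}\varphi(s-t)\rho_x(s-s')\varphi(s'-t')\rho_y(t-t').
\]
Then $\beta(z)>0$ for some $z\ne0$.
\end{assumption}

Part (a) allows irregular, unpaired sites. We call the design \emph{periodic} if the configurations are deterministic. Part (b) includes Gaussian kernels and exponential or Mat\'ern correlations, with or without a nugget. Part (d) says that the shifted type has some autocorrelation between cubes that contributes to the null variance. It makes the \emph{seam length}
\begin{equation}
b=\frac{\sum_z|z|_1\beta(z)}{\sum_z\beta(z)}
\label{eq:b}
\end{equation}
positive, and part (b) makes it finite.

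Fix $J\ge1$ and $\alpha\in(0,1)$ such that $\alpha(J+1)$ is an integer. Put $h_0=0$, and draw $h_1,\ldots,h_J$ uniformly from $\{0,\ldots,L-1\}^d$, independently of each other and of the data. Let $t^j=(t+h_j)\bmod L$ and $K_j=(\varphi(s-t^j))$. The shift test refits the axes for every $j$ and rejects if
\begin{equation}
\#\{1\le j\le J:\sig_1(K_j)\ge\sig_1(K_0)\}<\alpha(J+1).
\label{eq:test}
\end{equation}
In the regime below, the statistics are defined with probability tending to one. The decision on the complementary event is immaterial.

\subsection{Effect of the seam}
\begin{proposition}[Effective sample size and center under a shift]
\label{prop:seam}
Under Assumption~\ref{ass:design}, the following hold.

(i) With probability tending to one, $\min_jr_{K_j}\ge n/C$. For $j\ne l$, $\tr(M_j^\top M_l)=o_P(\|M_j\|_\F\|M_l\|_\F)$.

(ii) If $p\to\infty$, $q/p\to c\in(0,\infty)$, and $p=o(n)$, then $\lambda_{K_j}-\lambda_{K_0}=O_P\{p/(nL)\}=o_P(1/L)$.

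(iii) There is a constant $\varsigma\ge0$ such that, for independent standard normal $\xi_0,\ldots,\xi_J$,
\[
\bigl(L\log(N_{K_j}/N_{K_0})\bigr)_{j=1}^J\ \Rightarrow\ \bigl(b+\varsigma(\xi_0-\xi_j)\bigr)_{j=1}^J.
\]
If $d\ge3$ or the design is periodic, then $\varsigma=0$.
\end{proposition}
\begin{proof}
\emph{Comparison with an unbroken field.} Let $\bar R_x=H_xR_x^\circ H_x$, $\bar R_y=H_yR_y^\circ H_y$, and $\widetilde R_j=(\rho_y(t^j-t'^j))$. The matrices $R_x^\circ,R_y^\circ,\widetilde R_j,K_j$ have bounded row and column sums, and hence bounded operator norms. Centering changes a covariance matrix by $O(1)$ in nuclear norm.

An entry of $\widetilde R_j-R_y^\circ$ can be nonzero only if the two sites wrap differently in some coordinate $a$. Their original positions are then separated by the hyperplane $x_a=L-h_{j,a}$, and their new positions by $x_a=h_{j,a}$. Either hyperplane separates at most $|z_a|L^{d-1}$ ordered pairs of cubes at lag $z$. Summing absolute entries and using the decay assumption gives
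\begin{equation}
\|\widetilde R_j-R_y^\circ\|_*\le CL^{d-1}.
\label{eq:nuclear}
\end{equation}

Let $B_j$ be a square product of $\ell$ factors taken from $\bar R_x,\bar R_y,K_j,K_j^\top$, in an order that does not depend on $j$. Let $\widetilde B_j$ be the same product with $R_x^\circ,\widetilde R_j$ in place of $\bar R_x,\bar R_y$. Telescoping and \eqref{eq:nuclear} give $|\tr B_j-\tr\widetilde B_j|\le C^\ell L^{d-1}$. A shift permutes the cubes, so given the shifts, the law of $\tr\widetilde B_j$ does not depend on $j$.

Pad the matrices with zero rows and columns so that all cubes have the same number of indices. Resampling one configuration then changes each factor of $\widetilde B_j$ by $O(1)$ in nuclear norm. The Efron--Stein inequality~\citep{BLM2013} gives $\Var(\tr\widetilde B_j)\le C^\ell n$, and in the same way $\Var(\kappa_j)\le Cn$. Since $\sqrt n\le L^{d-1}$,
\begin{equation}
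\E|\tr B_j-\tr B_0|\le C^\ell L^{d-1}.
\label{eq:words}
\end{equation}
Put $v_j=\tr(\bar R_xK_j\bar R_yK_j^\top)$ and $\widetilde v_j=\tr(R_x^\circ K_j\widetilde R_jK_j^\top)$. Then $\E\widetilde v_j/n\to\bar v:=\sum_z\beta(z)$, and $\E\kappa_j/n$ tends to a limit $\bar\kappa$. Both limits and both site intensities are positive by Assumption~\ref{ass:design}(d). Hence the event $\mathcal E$ on which $\tr\bar R_x$, $\tr\bar R_y$, and all $v_j,\kappa_j$ are at least $n/C$ has probability tending to one.

\emph{Part (i).} The bound on $r_{K_j}$ holds on $\mathcal E$. For $j\ge1$, the average over $h_j$ of each entry of $K_j$ is at most $C/n$. For $l\ne j$, the entries of $R_x^\circ K_lR_y^\circ$ are nonnegative and sum to at most $Cn$. Thus $\E\tr(K_j^\top R_x^\circ K_lR_y^\circ)\le C$. Centering changes this nonnegative trace by $O(1)$, whereas $v_j,v_l\ge n/C$ on $\mathcal E$.

\emph{Part (ii).} Suppose that a word $w$ contains $T_x$, $T_y$, and $Q$ respectively $i_1$, $i_2$, and $i_3$ times. By cyclicity of the trace,
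\[
\tau(w_{K_j})=\frac{p^{|w|-1}\tr B_j}{(\tr\bar R_x)^{i_1}(\tr\bar R_y)^{i_2}v_j^{i_3}},\qquad i_1+i_2+i_3=|w|,
\]
where $B_j$ has at most $4|w|$ factors. Apply \eqref{eq:words} to the numerator and to $v_j$, and use $|\tr B_j|\le C^{|w|}n$. This gives
\[
\E\bigl[1_{\mathcal E}\,|\tau(w_{K_j})-\tau(w_{K_0})|\bigr]\le C^{|w|}(p/n)^{|w|-1}/L.
\]
Summing over $|w|\ge2$ in \eqref{eq:lip} proves (ii).

\emph{Part (iii).} Define
\[
\delta_j=\tr\{K_j^\top R_x^\circ K_j(\widetilde R_j-R_y^\circ)\},\qquad
\eta_j=\frac{\widetilde v_j-\E\widetilde v_j}{\bar v}-\frac{2(\kappa_j-\E\kappa_j)}{\bar\kappa}.
\]
Then $v_j=\widetilde v_j-\delta_j+O(1)$, $\delta_0=0$, and $\delta_j=O(L^{d-1})$. Also, $N_{K_j}$ equals $\kappa_j^2/v_j$ up to a factor common to all $j$. Expanding the logarithms gives
\begin{equation}
L\log\frac{N_{K_j}}{N_{K_0}}=\frac{\delta_j}{\bar vL^{d-1}}+\frac{\eta_0-\eta_j}{L^{d-1}}+o_P(1).
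\label{eq:expand}
\end{equation}

First suppose that $\varphi,\rho_x,\rho_y$ have bounded support. With probability tending to one, every coordinate of every $h_j-h_l$, $j\ne l$, is at distance at least $\sqrt L$ from $L\Z$. Condition on such shifts, and let $j\ge1$. A pair $t,t'$ contributes to $\delta_j$ only if its new positions are within bounded distance and are separated by one of the $d$ hyperplanes $x_a=h_{j,a}$. Its original positions are then at distance at least $L-O(1)$, so its entry of $R_y^\circ$ vanishes.

Thus $\delta_j$ is the part of $\widetilde v_j$ contributed by pairs that straddle a seam. At lag $z$ there are $|z|_1L^{d-1}+O(L^{d-2})$ such ordered pairs of cubes. Away from the boundary of the window, each contributes $\beta(z)$ in expectation. Only $O(L^{d-1})$ configurations enter $\delta_j$, so its variance is $O(L^{d-1})$. The first term of \eqref{eq:expand} therefore tends to $b$ in probability.

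The second term vanishes for a periodic design. It is $o_P(1)$ for $d\ge3$, because $\Var(\eta_j)=O(n)$. For $d=2$, write
\[
\eta_j=\E(\eta_j\mid\text{sites of the first type})+\E(\eta_j\mid\text{sites of the second type})+\eta_j^\circ.
\]
The first summand is the same for all $j$. The second is a sum over cubes of bounded local terms. By translation invariance, these agree with the terms for $j=0$ except near the boundary and the seams. The difference is centered and has variance $O(L)$, so it is $o_P(L)$.

The remainder $\eta_j^\circ$ is a sum over cubes $i$ of bounded terms, each with mean zero given the sites of either type. The term for $i$ depends on first-type configurations near $i$ and on second-type configurations near $(i-h_j)\bmod L$. Terms belonging to different shifts cannot share configurations of both types. Conditioning on one type shows that they are uncorrelated. Translation invariance of the interior terms gives $\Var(\eta_j^\circ)/n\to\varsigma^2$, with the same limit for all $j$. All the terms together have a dependency graph of bounded degree. The central limit theorem for such graphs~\citep{Janson1988} gives $(\eta_j^\circ/L)_j\Rightarrow(\varsigma\xi_j)_j$, as required.

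For unbounded supports, set $\varphi,\rho_x,\rho_y$ to zero outside a ball of radius $D$ in the definitions of $\delta_j$ and $\eta_j$, keeping $\bar v,\bar\kappa$ fixed. The preceding calculation still applies, since it did not use positive definiteness. The estimate leading to \eqref{eq:nuclear} shows that $\delta_j$ changes by at most $\varepsilon_DL^{d-1}$, where $\varepsilon_D\to0$ as $D\to\infty$. By Efron--Stein, $\eta_j$ changes by a centered variable of variance at most $\varepsilon_Dn$. The truncated limiting constants therefore converge, and letting $D\to\infty$ after $L\to\infty$ proves (iii).
\end{proof}

The seam was identified as the cause of liberality by \citet{Mrkvicka2021}. Part (iii) gives its first-order effect, and part (ii) shows that empirical whitening does not alter that effect.

\subsection{The dimension threshold}
Let $\chi^{(0)},\ldots,\chi^{(J)}$ have law $F_1$ and let $\xi_0,\ldots,\xi_J$ be standard normal, all independent. For $0\le\zeta<\infty$, put $\Theta_j=\chi^{(j)}+\zeta\varsigma\xi_j$ and define
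\begin{align}
\alpha_\zeta&=\Pr\bigl[\#\{j\ge1:\Theta_j\ge\Theta_0+b\zeta\}<\alpha(J+1)\bigr],\label{eq:size}\\
\alpha_\infty&=\Pr\bigl[\#\{j\ge1:\varsigma\xi_j\ge\varsigma\xi_0+b\}<\alpha(J+1)\bigr].\notag
\end{align}

\begin{theorem}[Sharp threshold for toroidal-shift calibration]
\label{thm:main}
Let Assumption~\ref{ass:design} hold, with $p\asymp q$ and $p=o(L^d)$. Suppose that $a_{pq}/L\to\zeta\in[0,\infty]$. Then the null rejection probability of the test \eqref{eq:test} converges to $\alpha_\zeta$. Moreover:

(i) $\alpha_0=\alpha$. When $\zeta=0$, the rejection probability given the sites also tends to $\alpha$ in probability.

(ii) $\alpha_\zeta>\alpha$ for every $\zeta\in(0,\infty]$.

(iii) $\alpha_\infty=1$ if $d\ge3$ or the design is periodic.

\noindent Whether or not $a_{pq}/L$ converges, the rejection probability tends to $\alpha$ if and only if $p=o(L^{3/2})$.
\end{theorem}
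\begin{proof}
By passing to subsequences, we may assume either that $p,q$ are fixed or that $p\to\infty$ and $q/p\to c$.

Let $p,q$ be fixed, so that $\zeta=0$, and condition on the sites and shifts. By Proposition~\ref{prop:seam}(i) and Lemma~\ref{lem:diffuse}(i), $S_x$ and $S_y$ tend to the identity. Given $G_y$, the rows of $(G_x^\top Q_0G_y,\ldots,G_x^\top Q_JG_y)$ are independent Gaussian vectors whose covariance tends to $I/p$. Hence the variables $N_{K_j}\sig_1(K_j)^2$ converge to independent copies of a continuous variable. Since $N_{K_j}/N_{K_0}\to1$, the rank of the observed statistic is asymptotically uniform.

Now let $p\to\infty$. By the definition \eqref{eq:tw} and Proposition~\ref{prop:seam}(ii),
\begin{equation}
a_{pq}\log\frac{\sig_1(K_0)^2}{\sig_1(K_j)^2}
=\widehat\chi_1(K_0)-\widehat\chi_1(K_j)+\frac{a_{pq}}L\Bigl\{L\log\frac{N_{K_j}}{N_{K_0}}+o_P(1)\Bigr\}.
\label{eq:compare}
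\end{equation}
The expression in braces is a function of the sites and shifts.

If $\zeta<\infty$, then $p=O(L^{3/2})=o(n^{6/7})$, because $d\ge2$. By Proposition~\ref{prop:seam}(i), Theorem~\ref{thm:joint} applies given the sites and shifts. Its limit does not depend on them, so the Tracy--Widom limits are independent of the limit in Proposition~\ref{prop:seam}(iii). The variables \eqref{eq:compare} thus converge jointly to $\Theta_0+b\zeta-\Theta_j$. These are almost surely nonzero, which gives \eqref{eq:size}. For $\zeta=0$, the last term of \eqref{eq:compare} is $o_P(1)$, and the convergence also holds conditionally.

If $\zeta=\infty$, divide \eqref{eq:compare} by $a_{pq}/L$. Each $\widehat\chi_1(K_j)$ is tight by Theorem~\ref{thm:tw}, which needs only $p=o(n)$. The joint limit is $b+\varsigma(\xi_0-\xi_j)$, again almost surely nonzero. This gives $\alpha_\infty$, which equals one when $\varsigma=0$.

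The $\Theta_j$ are independent and identically distributed, with a continuous law of full support. Without the term $b\zeta$, the probability in \eqref{eq:size} is therefore $\alpha$. Adding $b\zeta>0$ enlarges the event by a set of positive probability. The same argument applies to $\alpha_\infty$ when $\varsigma>0$. Finally, $a_{pq}\asymp p^{2/3}$. So if $p\ne o(L^{3/2})$, then $a_{pq}/L$ has a subsequential limit in $(0,\infty]$, and the size exceeds $\alpha$ in the limit along that subsequence.
\end{proof}

\begin{remark}[Prespecified and fitted directions]
Scores in prespecified directions satisfy the model with $p=q=1$. For them the shift test is asymptotically exact, however many features were measured. The failure is caused by fitting. When $p/L^{3/2}\to\infty$, the proof shows that the decision agrees, with probability tending to one, with the decision obtained by ranking the numbers $1/N_{K_j}$. These numbers do not involve the observed feature values.
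\end{remark}

\begin{example}[Two images with exponential correlation]
Let both types occupy $\Z^2$, with identity pairing and $\rho_x(z)=\rho_y(z)=e^{-|z|_1/\ell}$. Then $\sig_1$ is the largest ordinary canonical correlation, $\beta(z)=e^{-2|z|_1/\ell}$, and $b=2/\sinh(2/\ell)$, which is close to $\ell$ for large $\ell$. For large $J$, formula \eqref{eq:size} approaches
\[
1-F_1\{F_1^{-1}(1-\alpha)-b\zeta\}.
\]
The 90th and 95th percentiles of $F_1$ are about $0.45$ and $0.98$. A nominal $5\%$ test thus has limiting size $10\%$ at $b\zeta\approx0.53$. Substituting $p=q=30$ gives $L\approx29b$. This figure evaluates the limit formula and is not a finite-sample guarantee.
\end{example}

\section{Calibration from a singular-value ratio}
\label{sec:gap}
In Theorem~\ref{thm:tw}, the spatial covariances enter only through a factor shared by the leading singular values. A ratio of two of them is therefore asymptotically pivotal. Fix $k\ge2$. The \emph{ratio test} rejects when $\sig_1(K)/\sig_k(K)$ exceeds the $1-\alpha$ quantile of the same ratio for a standard Gaussian $p\times q$ matrix.

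For power, keep the marginal laws in \eqref{eq:null}, but let $Z_x,Z_y$ be jointly Gaussian with
\begin{equation}
\Cov(Z_xu',Z_yv')=(u^\top u')(v^\top v')\,\Gamma\qquad\text{for all }u',v'.
\label{eq:alt}
\end{equation}
Here $u,v$ are unit vectors, and $\Gamma\in\R^{n_x\times n_y}$ satisfies $\|\Gamma\|_\op\le1$. Put $\theta=\tr(M^\top\Gamma)/\|M\|_\F$.

\begin{theorem}[Level and detection boundary]
\label{thm:gap}
Let Assumption~\ref{ass:growth} hold.

(i) Under the null \eqref{eq:null}, the size of the ratio test tends to $\alpha$.

(ii) Under \eqref{eq:alt}, suppose that $\liminf\theta^2/\sqrt{pq}>1$. Then $\Pr\{\sig_1/\sig_k>1+\varepsilon\}\to1$ for some $\varepsilon>0$, and the power tends to one.

(iii) Suppose that $\|\Gamma\|_\op\to0$ and $\limsup\|\Gamma\|_\F^2/\sqrt{pq}<1$, and let $u,v$ be independent and uniform on their spheres. Then no test has both error probabilities tending to zero, even if $R_x,R_y,\Sigma_x,\Sigma_y,\Gamma$ are known.
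\end{theorem}
\begin{proof}
(i) By Theorem~\ref{thm:tw}, $2a_{pq}\log(\sig_1/\sig_k)\Rightarrow\chi_1-\chi_k$. The Gaussian reference has the same limit, by Lemma~\ref{lem:white} with $A=I$ and $S=(1+\sqrt{q/p})^2I$. The limit has no atoms, because the point process $(\chi_k)$ has a two-point correlation function. The two distribution functions are therefore uniformly close, which proves (i). The critical value of the ratio tends to one.

(ii) By invariance, let $u,v$ be the first coordinate vectors. Since $S_x,S_y=I+o_P(1)$, it suffices to study $B=G_x^\top QG_y$. Let $x^\top$ be its first row. The first entry of $x$ has mean $\theta/\sqrt p$ and variance at most $2/p$. Given the first column of $G_x$, the other entries are independent centered normal variables of variance $\{1+o_P(1)\}/p$. Hence $\|x\|_2^2\ge c+\sqrt c+\varepsilon'$ with probability tending to one, for some $\varepsilon'>0$.

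The remaining rows of $B$ can be written as $G(G_y^\top Q^\top QG_y)^{1/2}$, where $G$ has independent $N(0,1/p)$ entries and is independent of $x$. Thus $B^\top B=G^\top G+xx^\top+o_P(1)$ in operator norm. By interlacing, its second eigenvalue is at most $\lambda_\infty+o_P(1)$. The matrix $G^\top G$ is orthogonally invariant, and the Cauchy transform of its limiting law equals $1/(c+\sqrt c)$ at the edge $\lambda_\infty$. By \citet[Theorem~2.1]{BGN2011}, an independent positive rank-one perturbation of fixed norm greater than $c+\sqrt c$ produces an eigenvalue whose limit exceeds $\lambda_\infty$. Monotonicity in $\|x\|_2$ proves (ii).

(iii) Let $\Lambda_{u,v}$ be the likelihood ratio for $(Z_x,Z_y)$, and let $d_\ell$ be the singular values of $\Gamma$. Put $e=u^\top u'$ and $e'=v^\top v'$ for two pairs of unit directions. Mehler's formula gives, eventually and for a fixed $\delta<1$,
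\[
\E_0\Lambda_{u,v}\Lambda_{u',v'}=\prod_\ell(1-d_\ell^2ee')^{-1}\le\exp(\delta\sqrt{pq}\,|ee'|)\le\exp\{\delta(pe^2+qe'^2)/2\}.
\]
For independent uniform directions, $\sqrt p\,e$ and $\sqrt q\,e'$ are independent, and their even moments are at most those of a standard normal variable. The mixture likelihood ratio therefore has second moment at most $1/(1-\delta)$. By Cauchy--Schwarz, a test whose size tends to zero has power tending to zero.
\end{proof}

We have $\theta^2\le\|\Gamma\|_\F^2$, with equality when $M$ is proportional to $\Gamma$. If such a matched kernel is available and satisfies Assumption~\ref{ass:growth}, the ratio attains the boundary in (iii), including its constant. The use of edge spacings to remove nuisance parameters follows \citet{Onatski2009} and \citet{DingYang2022}. For independent paired observations with $p\asymp n$, the corresponding boundary and its second-moment proof are due to \citet{DHL2026}.

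\section{Practitioner diagnostics}
\label{sec:diagnostics}
A large number of sites does not by itself justify a shift test. Table~\ref{tab:diagnostics} lists the quantities that govern calibration under the separable Gaussian model.

\begin{table}[!htb]
\caption{Diagnostics for the calibration of fitted axes.}
\label{tab:diagnostics}
\small
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{0.25\textwidth}>{\raggedright\arraybackslash}p{0.31\textwidth}X}
\toprule
Question & Quantity & Interpretation\\
\midrule
Is the window large enough for toroidal shifts? & $a_{pq}b/L$, with $b$ from \eqref{eq:b}. & Displacement of the observed statistic by the seam, in Tracy--Widom units.\\
Do the realized positions matter? & $a_{pq}\log(N_{K_j}/N_{K_0})$ across shifts. & For random planar designs, site fluctuations can be of the same order as the seam effect.\\
Is the ratio test applicable? & $\min(p,q)$ and $\max(p,q)/r_K$. & The first should be large and the second small. All features of a block must share one spatial covariance.\\
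\bottomrule
\end{tabularx}
\end{table}

\section{Discussion}
\label{sec:discussion}
Optimizing over many features makes the null distribution of the fitted association narrow. An edge effect that is negligible for each prespecified pair of directions can then decide the test. Under Assumption~\ref{ass:design}, with $p\asymp q=o(L^d)$, it does so exactly when $p^{2/3}/L$ fails to vanish. The same concentration makes a ratio of singular values pivotal, so in the separable model calibration remains possible beyond the threshold.

The results concern two Gaussian blocks, a prespecified kernel, and features that are whitened but not selected from the same data. They do not cover selection of principal components or bandwidths, or feature dimensions proportional to the number of sites. Theorem~\ref{thm:main} also assumes a cubic window and a fixed number of integer shifts. Its negative part applies to every larger null hypothesis that contains this model. Its positive part and the ratio test are proved only under separability. If a few programs are much smoother than the rest, they may produce an outlying singular value under independence, and a different reference distribution is then needed.

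\section*{Use of language models}
This manuscript, including its proofs, was produced by a language model. It has not been independently checked and reports no simulations.

\begin{thebibliography}{99}
\small
\bibitem[Benaych-Georges and Nadakuditi(2011)]{BGN2011} Benaych-Georges, F. and Nadakuditi, R.~R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 494--521.
\bibitem[Boucheron et~al.(2013)]{BLM2013} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Bykhovskaya and Gorin(2023)]{BG2023} Bykhovskaya, A. and Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.
\bibitem[Chwialkowski and Gretton(2014)]{CG2014} Chwialkowski, K. and Gretton, A. (2014). A kernel independence test for random processes. \emph{Proc. 31st International Conference on Machine Learning}.
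\bibitem[Clifford et~al.(1989)]{Clifford1989} Clifford, P., Richardson, S., and H\'emon, D. (1989). Assessing the significance of the correlation between two spatial processes. \emph{Biometrics} 45, 123--134.
\bibitem[Ding and Yang(2022)]{DingYang2022} Ding, X. and Yang, F. (2022). Tracy--Widom distribution for heterogeneous Gram matrices with applications in signal detection. \emph{IEEE Trans. Inform. Theory} 68, 6682--6715. Numbering as in arXiv:2008.04166.
\bibitem[Du et~al.(2026)]{DHL2026} Du, H., Hu, H., and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
\bibitem[Fan and Johnstone(2022)]{FJ2022} Fan, Z. and Johnstone, I.~M. (2022). Tracy--Widom at each edge of real covariance and MANOVA estimators. \emph{Ann. Appl. Probab.} 32, 2967--3003.
\bibitem[Fortin and Payette(2002)]{FP2002} Fortin, M.-J. and Payette, S. (2002). How to test the significance of the relation between spatially autocorrelated data at the landscape scale. \emph{\'Ecoscience} 9, 213--218.
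\bibitem[Han et~al.(2018)]{HPY2018} Han, X., Pan, G., and Yang, Q. (2018). A unified matrix model including both CCA and F matrices in multivariate analysis: the largest eigenvalue and its applications. \emph{Bernoulli} 24, 3447--3468.
\bibitem[Harris(2020)]{Harris2020} Harris, K.~D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.
\bibitem[Horn and Johnson(2013)]{HJ2013} Horn, R.~A. and Johnson, C.~R. (2013). \emph{Matrix Analysis}, 2nd ed. Cambridge University Press.
\bibitem[Janson(1988)]{Janson1988} Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Ann. Probab.} 16, 305--312.
\bibitem[Johnstone(2008)]{Johnstone2008} Johnstone, I.~M. (2008). Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy--Widom limits and rates of convergence. \emph{Ann. Statist.} 36, 2638--2716.
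\bibitem[Kolmogorov and Rozanov(1960)]{KR1960} Kolmogorov, A.~N. and Rozanov, Yu.~A. (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5, 204--208.
\bibitem[Li(2026)]{Li2026} Li, H. (2026). Adaptable regularized CCA tests for independence of high-dimensional random vectors. arXiv:2607.10500.
\bibitem[Lotwick and Silverman(1982)]{LS1982} Lotwick, H.~W. and Silverman, B.~W. (1982). Methods for analysing spatial processes of several types of points. \emph{J. Roy. Statist. Soc. B} 44, 406--413.
\bibitem[Miao et~al.(2026)]{MQZ2026} Miao, Z., Qu, Y., and Zhang, N.~R. (2026). Spatial kernel restricted canonical correlation analysis: population targets, identifiability, and stability. arXiv:2610.17830.
\bibitem[Mrkvi\v{c}ka et~al.(2021)]{Mrkvicka2021} Mrkvi\v{c}ka, T., Dvo\v{r}\'ak, J., Gonz\'alez, J.~A., and Mateu, J. (2021). Revisiting the random shift approach for testing in spatial statistics. \emph{Spatial Statistics} 42, 100430.
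\bibitem[Onatski(2009)]{Onatski2009} Onatski, A. (2009). Testing hypotheses about the number of factors in large factor models. \emph{Econometrica} 77, 1447--1479.
\bibitem[Rudelson and Vershynin(2013)]{RV2013} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.
\bibitem[Yang(2022)]{Yang2022} Yang, F. (2022). Sample canonical correlation coefficients of high-dimensional random vectors: local law and Tracy--Widom limit. \emph{Random Matrices Theory Appl.} 11. arXiv:2002.09643.
\bibitem[Yuan and Shou(2024)]{YuanShou2024} Yuan, A.~E. and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. \emph{PLoS Biology} 22, e3002758.
\end{thebibliography}

\end{document}
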